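# Global Optimization of Input Disturbance Sets over All Convex Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference limits, actuator ranges and disturbance models for a stable linear system can be designed by finding a disturbance set whose reachable outputs match a given polytope. Existing methods parametrize this set and seek a local optimum of a nonconvex program. We show that the nonconvexity is caused by the parametrization. For any fixed number of outputs, one linear program solves the inner, outer or unconstrained Hausdorff matching problem to accuracy $\varepsilon$ over *all* compact convex sets containing the origin. The time is polynomial in the data length, the half-life of the system and $\log(1/\varepsilon)$. With prescribed facet normals, the same problems are NP-hard for two outputs and three disturbances. For any number of outputs, a randomized algorithm finds a safe disturbance set whose volume is within a factor $1-\varepsilon$ of the maximum, with $1/\varepsilon$ replacing $\log(1/\varepsilon)$ in the running time. It can also optimize a nonlinear separable controller, at a cost that is additionally polynomial in a weighted gain of the system. The algorithms use rank conditions on the Markov parameters, and the inner and volume problems require the origin to be interior to the target.

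**Index Terms:** Disturbance sets, constrained linear systems, invariant sets, computational complexity.

## I. Introduction

The states that a stable linear system can reach under bounded disturbances are described by its minimal robust positive invariant (mRPI) set [3]–[5]. Computing this set from a known disturbance set is a classical task. In supervisory control, actuator sizing and disturbance modeling the roles are exchanged: a set of outputs is prescribed, and the disturbance set has to be designed.

Mulagaleti, Bemporad and Zanon [1] formulated this *reverse computation* problem as the minimization of the Hausdorff distance between the reachable and the prescribed outputs, possibly under an inner or outer inclusion constraint. They fixed the facet normals of the disturbance set and of an invariant set, and computed a local optimum of a bilevel program. They left global optimization, optimization of the normals and feedback synthesis for future work. In [2] they used convex hulls of boxes. This makes the safe parameters a polyhedron, but the matching problem is still handled by nonlinear programming and heuristic linear approximations. Volume maximization is left open in [2, Remark 3]. Other approaches optimize the scale of a given set [6], or an affine image of a given set together with an affine policy [7]. To our knowledge, no efficient method is known to approach the best disturbance set of arbitrary shape.

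In this paper we give such methods. Running times are measured in the data length and in the number of steps needed to halve the free response. The rank and interiority conditions are stated in Section III.

1. For a fixed number of outputs, and any number of states and disturbances, each of the three problems of [1] is solved over all convex shapes, to accuracy $\varepsilon$, by one linear program (LP) of polynomial size. The dependence on accuracy is through $\log(1/\varepsilon)$, and the inclusion constraints hold exactly (Theorem 1).
2. For any number of outputs, the volume of a safe disturbance set, or of its reachable output set, can be maximized within a factor $1-\varepsilon$ in randomized time polynomial also in $1/\varepsilon$ (Theorem 2).
3. The volume of the disturbance set can be maximized jointly over its shape and over all separable controllers, a nonlinear class containing every linear time-invariant state feedback. Here the disturbance and the control are among the constrained outputs, and the time depends polynomially on a weighted gain (Theorem 3).
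4. With prescribed normals, as in [1], the three problems are NP-hard for two outputs and three disturbances (Theorem 4).

The larger search space is therefore the easier one. The reason is that every safe set lies in a safe polytope whose normals are determined by the system, and this family of polytopes is described by linear inequalities jointly in its parameters and its points.

Sections II and III fix the notation and the problem. Section IV characterizes the inclusion constraint. Sections V and VI treat the Hausdorff distance and the volume. Section VII contains the hardness results, including proofs that three restrictions above cannot be removed unless P = NP. Section VIII gives an example.

## II. Notation and Set Operations

We write $\|\cdot\|$ for the $\infty$-norm and its induced matrix norm, $\mathcal B$ for its unit ball in any dimension, $e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. Vector inequalities are componentwise, and $a_+=\max\{a,0\}$.

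The support function of a compact convex set is $h_{\mathcal X}(z)=\max_{x\in\mathcal X}z^\top x$. It is additive under the Minkowski sum $\oplus$. The Hausdorff distance $d_{\mathrm H}$ is taken in the $\infty$-norm, so $d_{\mathrm H}(\mathcal X,\mathcal Z)\le\delta$ if and only if $|h_{\mathcal X}(z)-h_{\mathcal Z}(z)|\le\delta\|z\|_1$ for all $z$. We refer to [9] for convex geometry and to [10] for polynomial-time linear programming.

## III. Problem Definition and Approximations

Consider the system

$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t),\tag{1}$$

with $x\in\mathbb R^{n_x}$, $w\in\mathbb R^{n_w}$ and $y\in\mathbb R^{n_y}$. Its Markov parameters are $M_0=D$ and $M_t=CA^{t-1}B$. A *disturbance set* is any compact convex set $\mathcal W\subset\mathbb R^{n_w}$ containing the origin. Its reachable output sets are

$$\mathcal Y_N(\mathcal W)=\bigoplus_{t=0}^{N-1}M_t\mathcal W,\qquad \mathcal Y_{\mathrm m}(\mathcal W)=\bigoplus_{t=0}^{\infty}M_t\mathcal W .$$

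The second is the output set associated with the mRPI set. The target is a full-dimensional polytope $\mathcal Y=\{y:Gy\le g\}$ with $m_Y$ inequalities, and we fix $r_Y=\max\{1,\max_{y\in\mathcal Y}\|y\|\}$. We call $\mathcal W$ *safe* if $\mathcal Y_{\mathrm m}(\mathcal W)\subseteq\mathcal Y$.

We study the problem

$$\delta^*=\inf_{\mathcal W,\ \delta\ge0}\ \delta\quad\text{s.t.}\quad \mathcal Y\subseteq\mathcal Y_{\mathrm m}(\mathcal W)\oplus\mu\delta\mathcal B,\qquad \mathcal Y_{\mathrm m}(\mathcal W)\subseteq\mathcal Y\oplus\nu\delta\mathcal B ,\tag{2}$$

where $\mathcal W$ ranges over all disturbance sets. The choices $(\mu,\nu)=(1,0)$, $(0,1)$ and $(1,1)$ give the *inner*, *outer* and *unconstrained* problems. Each minimizes $d_{\mathrm H}(\mathcal Y_{\mathrm m}(\mathcal W),\mathcal Y)$. The inner problem requires safety, and the outer problem requires $\mathcal Y\subseteq\mathcal Y_{\mathrm m}(\mathcal W)$.

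**Assumption 1.** The data are rational, and an integer $\tau\ge1$ with $\|A^\tau\|\le1/2$ is given. □

Such a *half-life* $\tau$ exists exactly when $A$ is strictly stable. The *size* $L$ of an instance is its bit length plus $\tau$. Thus $\tau$ is counted by its value, and not by its number of digits.

**Assumption 2.** (a) The matrix $[M_0^\top\cdots M_{n_x}^\top]^\top$ has rank $n_w$. (b) The matrix $[M_0\cdots M_{n_x}]$ has rank $n_y$. (c) The origin is interior to $\mathcal Y$, and $g=\mathbf 1$. □

Part (a) removes disturbance directions that never affect the output. Assumptions 1 and 2(a) hold throughout. Parts (b) and (c) are the conditions used in [1] for the outer and inner problems, and we invoke them only where stated.

Let $c_1$ be the norm of the left pseudoinverse of the matrix in (a). Let $c_2$ be the norm of the right pseudoinverse of the matrix in (b), with $c_2=0$ if (b) is not assumed. For $N\ge1$, Assumption 1 gives

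$$\sum_{t\ge N}\|M_t\|\le\theta_N:=2\tau\|B\|\|C\|\,2^{-\lfloor (N-1)/\tau\rfloor}\max_{0\le s<\tau}\|A^s\| .\tag{3}$$

Put $\Gamma=\|D\|+\theta_1$. The numbers $r_Y,c_1,c_2,\Gamma$ are computable in time polynomial in $L$.

Since $\mathcal W$ is unknown, we need one truncation horizon that works for all candidates.

**Lemma 1.** Given rationals $r\ge1\ge\gamma>0$, one can compute $N>n_x$, polynomial in $L$ and $\log(r/\gamma)$, with the following property. Every disturbance set with $\mathcal Y_N(\mathcal W)\subseteq r\mathcal B$ satisfies

$$\mathcal Y_N(\mathcal W)\subseteq\mathcal Y_{\mathrm m}(\mathcal W)\subseteq\mathcal Y_N(\mathcal W)\oplus\gamma\mathcal B .\tag{4}$$

Under Assumption 2(b), there is also a disturbance set $\mathcal W^+$ with

$$\mathcal Y_{\mathrm m}(\mathcal W)\subseteq\mathcal Y_N(\mathcal W^+)\subseteq\mathcal Y_{\mathrm m}(\mathcal W)\oplus\gamma\mathcal B .\tag{5}$$

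□

*Proof.* Take the least $N>n_x$ for which $\gamma':=c_1r\theta_N$ satisfies $\gamma'(1+c_2\Gamma)\le\gamma$. The bound on $N$ follows from (3).

Since $0\in\mathcal W$, we have $M_t\mathcal W\subseteq\mathcal Y_N(\mathcal W)\subseteq r\mathcal B$ for $t\le n_x$. Hence $\mathcal W\subseteq c_1r\mathcal B$ and $\bigoplus_{t\ge N}M_t\mathcal W\subseteq\gamma'\mathcal B$. This proves (4), even with $\gamma'$ in place of $\gamma$.

Under (b), we have $\gamma'\mathcal B\subseteq\mathcal Y_N(\gamma'c_2\mathcal B)\subseteq\gamma'c_2\Gamma\mathcal B$. Therefore $\mathcal W^+=\mathcal W\oplus\gamma'c_2\mathcal B$ satisfies (5). ∎

## IV. Characterization of Inclusion Constraints

Let $H$ be a matrix with $\{y:Hy\le0\}=\{0\}$, and let $N>n_x$. For a tuple $\beta=(\beta_0,\dots,\beta_{N-1})$ of nonnegative vectors, define

$$\mathbb W(\beta)=\{w:\ HM_tw\le\beta_t,\ \ 0\le t<N\}.\tag{6}$$

This set contains the origin and is bounded by Assumption 2(a), so it is a disturbance set. We call $\beta$ a *budget*: $\beta_t$ is the share of each output constraint given to the disturbance that acted $t$ steps earlier.

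**Lemma 2.** A disturbance set satisfies $\mathcal Y_N(\mathcal W)\subseteq\{y:Hy\le b\}$ if and only if $\mathcal W\subseteq\mathbb W(\beta)$ for some $\beta\ge0$ with $\sum_t\beta_t\le b$. □

*Proof.* Sufficiency follows by adding the inequalities in (6). For necessity, let the $j$th entry of $\beta_t$ be $h_{M_t\mathcal W}(H_j^\top)$, where $H_j$ is the $j$th row of $H$. Then $\beta\ge0$ and $\mathcal W\subseteq\mathbb W(\beta)$. The $j$th entry of $\sum_t\beta_t$ is $h_{\mathcal Y_N(\mathcal W)}(H_j^\top)\le b_j$. ∎

Summing support functions over time is the standard safety test [3], and it is applied to parametrized sets in [2], [8]. Here we use it to eliminate the shape variable. We do not require the inequalities in (6) to be tight, so no support function has to be evaluated. The condition $w\in\mathbb W(\beta)$ is then linear jointly in $(w,\beta)$.

## V. Minimizing the Hausdorff Distance

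### A. An exact linear program

Let $y^1,\dots,y^v$ be the vertices of $\mathcal Y$. For the inner problem, put $H=G$, $h^Y=\mathbf 1$ and $h^B=0$. For the other two problems, let the rows of $H$ be the facet normals of $\mathcal Y\oplus\mathcal B$, and put $h^Y_j=h_{\mathcal Y}(H_j^\top)$ and $h^B_j=\|H_j^\top\|_1$. In all cases,

$$\mathcal Y\oplus\nu\delta\mathcal B=\{y:Hy\le h^Y+\nu\delta h^B\}\qquad\text{for all }\delta\ge0.\tag{7}$$

Indeed, the facet normals of $\mathcal Y\oplus\delta\mathcal B$ are the same for all $\delta>0$, and the case $\delta=0$ follows by intersection. For fixed $n_y$, the vertices and $H$ can be enumerated from $(G,g)$ in polynomial time.

Consider the following LP in $\delta\ge0$, $\beta\ge0$ and vectors $w^{i,s}\in\mathbb R^{n_w}$:

$$\begin{aligned}\min\ \ &\delta\\ \text{s.t.}\ \ &\textstyle\sum_{t<N}\beta_t\le h^Y+\nu\delta h^B,\\ &HM_tw^{i,s}\le\beta_t, &&1\le i\le v,\ \ 0\le s,t<N,\\ &\big\|y^i-\textstyle\sum_{s<N}M_sw^{i,s}\big\|\le\mu\delta, &&1\le i\le v.\end{aligned}\tag{8}$$

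Let $\delta_N$ be the value of the *truncated problem*, which is (2) with $\mathcal Y_N$ in place of $\mathcal Y_{\mathrm m}$.

**Proposition 1.** The value of (8) is $\delta_N$. If $\beta$ is optimal for (8), then $\mathbb W(\beta)$ is optimal for the truncated problem among all disturbance sets. □

*Proof.* Let $(\mathcal W,\delta)$ be feasible for the truncated problem. By (7) and Lemma 2, there is a $\beta$ satisfying the first constraint with $\mathcal W\subseteq\mathbb W(\beta)$. Each vertex $y^i$ lies within $\mu\delta$ of a point $\sum_sM_sw^{i,s}$ with $w^{i,s}\in\mathcal W\subseteq\mathbb W(\beta)$. This gives a feasible point of (8) with the same $\delta$.

Conversely, take a feasible point of (8) and put $\mathcal W=\mathbb W(\beta)$. Lemma 2 gives $\mathcal Y_N(\mathcal W)\subseteq\mathcal Y\oplus\nu\delta\mathcal B$. The convex set $\mathcal Y_N(\mathcal W)\oplus\mu\delta\mathcal B$ contains every vertex of $\mathcal Y$, and hence contains $\mathcal Y$. ∎

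**Theorem 1.** Consider Problem (2), with Assumption 2(c) in the inner case and Assumption 2(b) in the outer case. For $\varepsilon\in(0,1)$, one LP yields a polytopic disturbance set $\hat{\mathcal W}$ that satisfies the required inner or outer inclusion exactly, and

$$d_{\mathrm H}(\mathcal Y_{\mathrm m}(\hat{\mathcal W}),\mathcal Y)\le\delta^*+\varepsilon .$$

For fixed $n_y$, the time is polynomial in $L$ and $\log(1/\varepsilon)$. The same holds for arbitrary $n_y$ if the vertices of $\mathcal Y$ and the matrix $H$ are part of the input. □

*Proof.* Put $\bar\delta=(1+c_2\Gamma)r_Y$. For $N>n_x$, both (2) and the truncated problem are feasible with $\delta=\bar\delta$: take $\mathcal W=\{0\}$ if $\mu=1$, and $\mathcal W=c_2r_Y\mathcal B$ in the outer case. Choose $N$ by Lemma 1 with

$$r=r_Y+\bar\delta,\qquad\gamma=\frac{\varepsilon}{2+\|G\|r_Y}.$$

The lemma then applies to every set that is feasible for either problem with $\delta\le\bar\delta$.

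Let $(\mathcal W,\delta)$ be feasible for (2), with $\delta\le\bar\delta$. If $\mu=1$, then $(\mathcal W,\delta+\gamma)$ is feasible for the truncated problem by (4). In the outer case, $(\mathcal W^+,\delta+\gamma)$ is feasible by (5). Hence

$$\delta_N\le\delta^*+\gamma .\tag{9}$$

Now solve (8) and put $\mathcal W=\mathbb W(\beta)$. If $\nu=1$, then (4) shows that $(\mathcal W,\delta_N+\gamma)$ is feasible for (2). We return $\hat{\mathcal W}=\mathcal W$, whose distance is at most $\delta^*+2\gamma$.

In the inner case, put $\eta=\gamma\|G\|$. By (4), $\mathcal Y_{\mathrm m}(\mathcal W)\subseteq(1+\eta)\mathcal Y$, so $\hat{\mathcal W}=\mathcal W/(1+\eta)$ is safe. Moreover,

$$\mathcal Y_N(\mathcal W)\subseteq(1+\eta)\mathcal Y_{\mathrm m}(\hat{\mathcal W})\subseteq\mathcal Y_{\mathrm m}(\hat{\mathcal W})\oplus\eta r_Y\mathcal B .\tag{10}$$

The distance is therefore at most $\delta_N+\eta r_Y\le\delta^*+\varepsilon$.

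Finally, $N$ and the bit length of (8) are polynomial in the stated quantities. ∎

**Remark 1.** By (9), $\delta_N-\gamma$ is a certified lower bound for every method and every parametrization. In the inner case, Proposition 1 and its proof also cover the directional objective of [1], [2]. One replaces $\delta\mathcal B$ by a polyhedron with variable right-hand side, and minimizes the sum of its entries. □

### B. Targets with many vertices

A box has $2^{n_y}$ vertices, and Theorem 5 shows that this difficulty is intrinsic. It disappears if a small part of $\mathcal Y$ may be left out of the matching requirement. The argument is the scenario bound of [11].

Under Assumption 2(c), take $H=G$ and define

$$\Delta=\Big\{\beta\ge0:\ \sum_{t<N}\beta_t\le\mathbf 1\Big\}\subset\mathbb R^q,\qquad q=m_YN .$$

**Corollary 1.** In the inner case of Theorem 1, replace the vertices by $v>q$ independent samples from a distribution $\mathbb P$ on $\mathcal Y$, and minimize $(\delta,\beta)$ lexicographically. The resulting set $\hat{\mathcal W}$ is always safe. For $\alpha\in(0,1)$, with probability at least $1-\binom v{q+1}(1-\alpha)^{v-q-1}$,

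$$\mathbb P\big(\mathcal Y_{\mathrm m}(\hat{\mathcal W})\oplus(\delta^*+\varepsilon)\mathcal B\big)\ge1-\alpha .$$

In particular, at any fixed confidence level, a number of samples polynomial in $q$ and $1/\alpha$ suffices. □

*Proof.* The proof of safety is unchanged. For $y\in\mathcal Y$, let $S_y$ be the polytope of pairs $(\delta,\beta)\in[0,r_Y]\times\Delta$ with $y\in\mathcal Y_N(\mathbb W(\beta))\oplus\delta\mathcal B$. The computed pair is the lexicographic minimum of $\bigcap_iS_{y^i}$, and it has $\delta\le\delta_N$.

The lexicographically smaller pairs form a convex set that misses this nonempty intersection. By Helly's theorem in $\mathbb R^{q+1}$, some $q+1$ samples already determine the same minimum.

Fix $q+1$ indices and condition on those samples. Suppose their minimum lies in $S_y$ with $\mathbb P$-probability less than $1-\alpha$. Then it lies in all the remaining sets $S_{y^i}$ with probability at most $(1-\alpha)^{v-q-1}$. A union bound over the indices, together with (9) and (10), completes the proof. ∎

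## VI. Maximizing the Volume

Volume measures coverage without reference to the vertices of $\mathcal Y$. For a safe set, maximizing $\operatorname{vol}\mathcal Y_{\mathrm m}(\mathcal W)$ minimizes the volume of the unreachable part of $\mathcal Y$. In this section Assumption 2(c) holds, $H=G$, and all dimensions may grow.

### A. Finding a largest section

We use the following result on sampling convex bodies. The membership oracle and the inner and outer balls required in the references are supplied by linear programming.

**Lemma 3** ([12], [13], with the rounding procedure of [10]). Let a full-dimensional polytope be given as a coordinate projection of a rational polyhedron, and let $\xi,\zeta\in(0,1)$. In time polynomial in the description length, $1/\xi$ and $\log(1/\zeta)$, one can generate, to precision $\xi$, a random point whose law is within $\zeta$ of the uniform law on the polytope in total variation. □

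The next lemma combines the replication of variables used in marginal estimation [14] with the usual analysis of annealing [15].

**Lemma 4.** Let $\mathcal P\subset\mathbb R^q\times\mathbb R^d$ be a polytope as in Lemma 3 whose projection on $\mathbb R^q$ is $\Delta$. Write $\mathcal P_\beta=\{z:(\beta,z)\in\mathcal P\}$ and $V=\max_{\beta\in\Delta}\operatorname{vol}\mathcal P_\beta$, and let $\eta,\zeta\in(0,1)$. In time polynomial in the description length, $1/\eta$ and $\log(1/\zeta)$, one can generate $\hat\beta\in(1+\eta)\Delta$ such that, with probability at least $1-\zeta$, some $\beta\in\Delta$ satisfies

$$\beta\le\hat\beta,\qquad\operatorname{vol}\mathcal P_\beta\ge(1-\eta)^dV .$$

□

*Proof.* By the Brunn–Minkowski inequality, $f(\beta)=(\operatorname{vol}\mathcal P_\beta)^{1/d}$ is concave on $\Delta$. Let $\beta^*$ maximize it. For an integer $k$, consider the full-dimensional polytope

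$$\mathcal P^{(k)}=\{(\beta,z_1,\dots,z_k):\ (\beta,z_j)\in\mathcal P\text{ for all }j\}.$$

Under the uniform law on $\mathcal P^{(k)}$, the density of $\beta$ is proportional to $f^{kd}$.

Concavity gives $f\ge(1-\eta/2)f(\beta^*)$ on $\beta^*+\frac\eta2(\Delta-\beta^*)$. This set has volume $(\eta/2)^q\operatorname{vol}\Delta$. Therefore

$$\Pr\{f(\beta)<(1-\eta)f(\beta^*)\}\le\Big(\frac2\eta\Big)^q\Big(\frac{1-\eta}{1-\eta/2}\Big)^{kd}\le\Big(\frac2\eta\Big)^qe^{-k\eta/2}.$$

This is at most $\zeta/2$ when $k\ge\frac2\eta\big(q\ln\frac2\eta+\ln\frac2\zeta\big)$.

Draw one point from $\mathcal P^{(k)}$ by Lemma 3, with total variation error $\zeta/2$ and precision $\xi=\eta/(2N)$. Obtain $\hat\beta$ by adding $\xi$ to each computed entry of $\beta$. If $\beta\in\Delta$, then $\beta\le\hat\beta$ and $\sum_t\hat\beta_t\le(1+\eta)\mathbf 1$. If $\hat\beta\notin(1+\eta)\Delta$, return $0$ instead. ∎

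### B. Safe sets of maximum volume

**Theorem 2.** Suppose Assumption 2(c) holds. Let $J(\mathcal W)=\operatorname{vol}\mathcal W$ or, under Assumption 2(b), let $J(\mathcal W)=\operatorname{vol}\mathcal Y_{\mathrm m}(\mathcal W)$. Let $J^*$ be the supremum of $J$ over all safe disturbance sets. For $\varepsilon,\zeta\in(0,1)$, a randomized algorithm returns a polytope $\hat{\mathcal W}$ of the form (6) that is always safe and satisfies

$$J(\hat{\mathcal W})\ge(1-\varepsilon)J^*$$

with probability at least $1-\zeta$. The time is polynomial in $L$, $1/\varepsilon$ and $\log(1/\zeta)$. □

*Proof.* For the first objective, put $d=n_w$ and $\mathcal P_\beta=\mathbb W(\beta)$. For the second, put $d=n_y$ and $\mathcal P_\beta=\mathcal Y_N(\mathbb W(\beta))$. Let $\eta=\varepsilon/(4d)$, and choose $N$ by Lemma 1 with $r=2r_Y$ and $\gamma=\eta/(1+\|G\|)$. Then $\gamma\mathcal B\subseteq\eta\mathcal Y$.

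The set $\mathcal P=\{(\beta,z):\beta\in\Delta,\ z\in\mathcal P_\beta\}$ is a projection of a polytope of polynomial size. For all $\beta$ near the point $\beta_t=\mathbf 1/(2N)$, the section $\mathcal P_\beta$ contains a fixed ball. Hence $\mathcal P$ is full-dimensional, and Lemma 4 applies.

We claim that $V\ge(1+\eta)^{-d}J^*$. For the first objective this follows from Lemma 2. For the second, let $\mathcal W$ be safe. By (5), $\mathcal Y_N(\mathcal W^+)\subseteq(1+\eta)\mathcal Y$, so $\mathcal W^+/(1+\eta)\subseteq\mathbb W(\beta)$ for some $\beta\in\Delta$. By (5) again, $\mathcal P_\beta\supseteq\mathcal Y_{\mathrm m}(\mathcal W)/(1+\eta)$. This proves the claim.

Take $\hat\beta$ from Lemma 4. Lemma 2 and (4) give $\mathcal Y_{\mathrm m}(\mathbb W(\hat\beta))\subseteq(1+2\eta)\mathcal Y$, so $\hat{\mathcal W}=\mathbb W(\hat\beta/(1+2\eta))$ is safe. Since $\mathbb W(\beta)$ increases with $\beta$, with probability at least $1-\zeta$ we have

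$$J(\hat{\mathcal W})\ge\Big(\frac{1-\eta}{(1+\eta)(1+2\eta)}\Big)^dJ^*\ge(1-4\eta)^dJ^*\ge(1-\varepsilon)J^* .\tag{11}$$

∎

### C. Joint design with a feedback controller

We now add a control input $u\in\mathbb R^{n_u}$:

$$x(t+1)=Ax(t)+Bw(t)+B_uu(t),\qquad y(t)=Cx(t)+Dw(t)+D_uu(t).$$

Put $U_0=D_u$ and $U_t=CA^{t-1}B_u$. A *separable controller* on $\mathcal W$ is a sequence of arbitrary maps $\kappa_s:\mathcal W\to\mathbb R^{n_u}$, $s\ge1$, with $\kappa_s(0)=0$. It applies

$$u(t)=\sum_{s=1}^t\kappa_s\big(w(t-s)\big).$$

This is an infinite-horizon form of the policies of parameterized tube model predictive control [8]. From zero initial conditions, it includes every linear time-invariant state feedback, static or dynamic. It can be implemented when past disturbances are measured or can be recovered from the state.

The pair $(\mathcal W,\kappa)$ is *safe* if, starting from $x(0)=0$, every disturbance sequence in $\mathcal W$ keeps $y(t)\in\mathcal Y$ for all $t$.

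**Assumption 3.** The vectors $w$ and $u$ are among the components of $y$, and a number $\Lambda\ge1$ is given with

$$\Lambda\ge\|G\|\,r_Y\sum_{t\ge1}t\,\big(\|M_t\|+2n_u\|U_t\|\big).$$

□

The series converges by Assumption 1.

**Theorem 3.** Suppose Assumptions 2(c) and 3 hold. Let $J^*$ be the supremum of $\operatorname{vol}\mathcal W$ over all safe pairs of a disturbance set and a separable controller. For $\varepsilon,\zeta\in(0,1)$, a randomized algorithm returns a pair that is always safe and has $\operatorname{vol}\hat{\mathcal W}\ge(1-\varepsilon)J^*$ with probability at least $1-\zeta$. The time is polynomial in $L$, $\Lambda$, $1/\varepsilon$ and $\log(1/\zeta)$. The set is given as a projection of a polytope, and the controller solves one convex quadratic program of polynomial size per time step. □

*Proof.* The response to a single disturbance $w$, after $t$ steps, is

$$\phi_t(w)=M_tw+\sum_{s=1}^tU_{t-s}\kappa_s(w),$$

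and $y(t)=\sum_{j\le t}\phi_j(w(t-j))$. Define the budgets $\beta_t=\sup_{w\in\mathcal W}G\phi_t(w)\ge0$ row by row. Disturbances at different times can be chosen independently. Hence the pair is safe if and only if $\sum_{t\ge0}\beta_t\le\mathbf 1$.

*Step 1: reduction to finite memory.* Let $(\mathcal W,\kappa)$ be safe. Then $\|w\|\le r_Y$ on $\mathcal W$, and $\|u(t)\|\le r_Y$ along all trajectories. Maximizing each coordinate of $\pm u(t)$ and adding the results gives

$$\sum_{s\ge1}\sup_{w\in\mathcal W}\|\kappa_s(w)\|\le2n_ur_Y .\tag{12}$$

This provides no decay rate, so we taper the controller instead of truncating it. Put $\eta=\varepsilon/(4n_w)$, $T=\lceil\Lambda/\eta\rceil$ and $\alpha_t=(1-t/T)_+$. The controller $\kappa'_s=\alpha_s\kappa_s$ has responses $\phi'_t$ with

$$\phi'_t(w)-\alpha_t\phi_t(w)=(1-\alpha_t)M_tw+\sum_{s=1}^t(\alpha_s-\alpha_t)U_{t-s}\kappa_s(w).$$

Since $|\alpha_s-\alpha_t|\le|t-s|/T$, inequality (12) gives

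$$\sum_{t\ge0}\sup_{w\in\mathcal W}\big\|G\big(\phi'_t(w)-\alpha_t\phi_t(w)\big)\big\|\le\Lambda/T\le\eta .$$

The budgets of $\kappa'$ therefore sum to at most $(1+\eta)\mathbf 1$.

For $N>T$, let $\mathbb W^u(\beta)$ be the set of $w$ for which there are $u_1,\dots,u_T$ with

$$G\Big(M_tw+\sum_{s=1}^{\min\{t,T\}}U_{t-s}u_s\Big)\le\beta_t,\qquad0\le t<N .\tag{13}$$

Taking $u_s=\kappa'_s(w)$ and scaling, we find that $\mathcal W/(1+\eta)\subseteq\mathbb W^u(\beta)$ for some $\beta\in\Delta$.

*Step 2: recovery of a controller.* Let $(w,u_1,\dots,u_T)$ satisfy (13) for some $\hat\beta\in(1+\eta)\Delta$. Every response in (13) lies in $2\mathcal Y$, so $\|w\|\le2r_Y$ and $\|u_s\|\le2r_Y$ by Assumption 3. The responses at times $t\ge N$ thus contribute at most

$$2\|G\|r_Y\Big(\sum_{t\ge N}\|M_t\|+T\sum_{t\ge N-T}\|U_t\|\Big)$$

to each row of the total budget. By (3) and its analogue for $U_t$, a polynomially bounded $N$ makes this at most $\eta$. Fix such an $N$.

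Put $\check\beta=\hat\beta/(1+2\eta)$ and $\hat{\mathcal W}=\mathbb W^u(\check\beta)$. For $w\in\hat{\mathcal W}$, let $(\kappa_1(w),\dots,\kappa_T(w))$ be the solution of (13), with budget $\check\beta$, of least Euclidean norm. Let $\kappa_s=0$ for $s>T$. Then $\kappa_s(0)=0$, and the budgets sum to at most $\frac{(1+\eta)+\eta}{1+2\eta}\mathbf 1=\mathbf 1$. The pair is safe.

*Step 3: choice of the budget.* The set $\{(\beta,w):\beta\in\Delta,\ w\in\mathbb W^u(\beta)\}$ is a projection of a polytope of polynomial size. Taking $u_s=0$ and small $w$ shows that it is full-dimensional. Obtain $\hat\beta$ from Lemma 4. Step 1 gives $V\ge(1+\eta)^{-n_w}J^*$, so (11) holds with $d=n_w$. ∎

## VII. Hardness Results

### A. Prescribed normals

In [1], the disturbance set is restricted to $\mathcal W_f=\{w:Fw\le f\}$, where $F$ is given and $f\ge0$ is optimized. The next result applies to instances on which Theorem 1 runs in polynomial time.

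**Theorem 4.** There is a polynomial $\pi$ for which it is NP-hard to distinguish the following cases, given the system, $\mathcal Y$ and $F$:

1. $\mathcal Y_{\mathrm m}(\mathcal W_f)=\mathcal Y$ for some $f\ge0$;
2. $d_{\mathrm H}(\mathcal Y_{\mathrm m}(\mathcal W_f),\mathcal Y)>1/\pi(L)$ for every $f\ge0$.

This holds with $n_w=3$, $n_y=2$, nilpotent $A$, and all of Assumption 2. Hence the inner, outer and unconstrained problems with prescribed normals are NP-hard at inverse-polynomial accuracy. □

*Proof.* We reduce from positive 1-in-3 satisfiability [16]. Given triples in $\{1,\dots,n\}$, this asks for $x\in\{0,1\}^n$ whose entries sum to one on every triple.

*Construction.* For $p\in\mathbb R^2$ put $\bar p=(p_1,p_2,1)^\top$, and identify $w\in\mathbb R^3$ with the affine function $p\mapsto\bar p^\top w$. To variable $i$ we assign the *center* $z_i=(4i,1)$, four *corners* $z_i\pm e_1$, $z_i\pm e_2$, and the affine function

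$$\ell_i(p)=8ip_1-16i^2+20n^2 .$$

Its constant term is at least $4n^2$. If $p$ is one of the five points of a variable $j\ne i$, then $d:=|p_1-4i|\ge3$ and

$$\ell_j(p)-\ell_i(p)=d^2-(p_1-4j)^2\ge d+5 .\tag{14}$$

The rows of $F$ are $\bar p^\top$ for the $4n$ corners, followed by the rows of $-I_3$. The centers are not used in $F$. Every $\mathcal W_f$ is bounded.

For a disturbance set $\mathcal W$, define the convex functions $\psi_i(p)=h_{\mathcal W}(\bar p)-\ell_i(p)$. Consider the following equations, for every variable $i$ and every triple $I$:

$$\begin{gathered}\psi_i(z_i-e_1)=0,\qquad\psi_i(z_i-e_2)=0,\qquad\psi_i(z_i)=0,\\ \psi_i(z_i+e_1)+\psi_i(z_i+e_2)=1,\qquad\sum_{j\in I}\psi_j(z_j+e_1)=1 .\end{gathered}\tag{15}$$

Number them $r=1,\dots,R$. Equation $r$ has the form $\sum_{p\in S_r}h_{\mathcal W}(\bar p)=b_r$, with a positive integer $b_r$.

Put $v_r=(1,r)^\top$. Let the nonzero Markov parameters be the matrices $v_r\bar p^\top$, for $p\in S_r$ and $1\le r\le R$, in any order. A shift register realizes them with nilpotent $A$. Then

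$$\mathcal Y_{\mathrm m}(\mathcal W)=\bigoplus_r[-b_r^-,b_r^+]\,v_r,\qquad b_r^\pm=\sum_{p\in S_r}h_{\mathcal W}(\pm\bar p)\ge0 .$$

We first use the target $\mathcal Y^\circ=\bigoplus_r[0,b_r]\,v_r$.

*A solution gives an exact match.* Put $k(i)=1$ if $x_i=1$, and $k(i)=2$ otherwise. Let $\mathcal W_0$ be the convex hull of $0$ and the functions $\ell_i$ and $\ell_i+(p-z_i)_{k(i)}$, for all $i$. These have nonnegative coefficients. By (14), for $\mathcal W_0$ the function $\psi_i$ equals one at $z_i+e_{k(i)}$ and vanishes at the other four points of variable $i$.

Let $f$ equal $h_{\mathcal W_0}(\bar p)$ on the corner rows and zero on the last three rows. Then $\mathcal W_f\supseteq\mathcal W_0$, and both sets have the same support values at the corners. For $\mathcal W_f$, the inclusion gives $\psi_i(z_i)\ge0$. Convexity along the coordinate direction other than $k(i)$ gives $\psi_i(z_i)\le0$. Thus (15) holds, so $b_r^+=b_r$. Also $b_r^-=0$, because $\mathcal W_f$ and all $\bar p$ lie in the nonnegative orthant. Hence $\mathcal Y_{\mathrm m}(\mathcal W_f)=\mathcal Y^\circ$.

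*An approximate match gives a solution.* Put $\sigma=1/20$ and $\delta_0=\sigma/(4R+9)$. Suppose $d_{\mathrm H}(\mathcal Y_{\mathrm m}(\mathcal W_f),\mathcal Y^\circ)\le\delta_0$ for some $f\ge0$.

The support function in direction $(-1,0)$ gives $\sum_rb_r^-\le\delta_0$. In direction $(-\xi,1)$, the support function of $\mathcal Y_{\mathrm m}(\mathcal W_f)$ is

$$\sum_r\big(b_r^+(r-\xi)_++b_r^-(\xi-r)_+\big).$$

Its second difference at $\xi=r$ is $b_r^++b_r^-$, and the corresponding value for $\mathcal Y^\circ$ is $b_r$. The directions involved have 1-norm at most $R+2$. Hence $|b_r^+-b_r|\le(4R+9)\delta_0=\sigma$, and every equation in (15) holds within $\sigma$.

Put $x_i=\psi_i(z_i+e_1)$ and $x_i'=\psi_i(z_i+e_2)$. Convexity gives $x_i,x_i'\ge-3\sigma$. We claim that $\theta:=\min\{x_i,x_i'\}\le4\sigma$. We may assume $\theta>0$, and we have $\theta\le1$. Consider the affine function

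$$\ell(p)=\ell_i(p)-\sigma+\frac\theta2\big(1+(p-z_i)_1+(p-z_i)_2\big).$$

It satisfies all the inequalities defining $\mathcal W_f$:

- At $z_i-e_k$ it equals $\ell_i-\sigma$, and at $z_i+e_k$ it equals $\ell_i-\sigma+\theta$. Both values are at most $h_{\mathcal W_f}(\bar p)$.
- At a corner of $j\ne i$, inequality (14) gives $\ell\le\ell_i+d\le\ell_j-5\le h_{\mathcal W_f}(\bar p)$.
- Its coefficients are nonnegative, since its constant term is at least $4n^2-\sigma-2n$.

Thus $\ell\in\mathcal W_f$. Evaluating at the center gives $\theta/2-\sigma\le\psi_i(z_i)\le\sigma$, which proves the claim.

Since $|x_i+x_i'-1|\le\sigma$, each $x_i$ lies within $5\sigma$ of $\{0,1\}$. After rounding, the sum over each triple is an integer within $16\sigma<1$ of one. The rounded vector is a solution.

*Moving the origin into the interior.* Let $w^\circ$ be the positive multiple of $\mathbf 1$ for which $y^\circ=\sum_tM_tw^\circ$ has norm $\delta_0/2$. The numbers $\bar p^\top w^\circ$ are positive, and their sum over all $r$ and $p\in S_r$ is at most $\delta_0/2$. Hence $y^\circ$ is interior to $\mathcal Y^\circ$, and $w^\circ$ belongs to the matching set constructed above.

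Take $\mathcal Y=\mathcal Y^\circ-y^\circ$. A solution gives the exact match $\mathcal W_f-w^\circ$, which has the prescribed normals and contains the origin. If there is no solution, every distance exceeds $\delta_0/2$. The vectors $\bar p$ span $\mathbb R^3$ and the vectors $v_r$ span $\mathbb R^2$, so Assumption 2 holds. ∎

### B. Restrictions in Theorems 1 and 3

Parts 1 and 3 of the next result adapt the hardness of zonotope containment [18] to the design problem. A related result for verifying invariance is in [19]. Part 2 uses a prime-number encoding as in [20].

**Theorem 5.** Unless P = NP, none of the following algorithms exists:

1. An algorithm that returns an $\varepsilon$-optimal polytope for the inner problem, given only $(G,g)$ for the target, in time polynomial in $L$ and $1/\varepsilon$. This holds even if $\mathcal Y$ is a cube and $n_w=2$.
2. An algorithm for the inner problem whose time is polynomial in the bit length and $\log(1/\varepsilon)$ alone, even if $n_w=n_y=1$.
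3. An algorithm that approximates the largest $\operatorname{vol}\mathcal W$ over *all* strictly causal controllers within a factor $1-\varepsilon$, in time polynomial in $L$, $\Lambda$ and $1/\varepsilon$, even if $n_w=1$. □

*Proof.* For a connected simple graph on $n$ vertices, it is NP-hard [17] to compute

$$\chi=\min_{0<|S|<n}\frac{n\operatorname{cut}(S)}{2|S|(n-|S|)}\in\Big[\frac2n,\frac n2\Big].$$

Let the columns of $\Phi$ be $n\mathbf 1$ and the vectors $e_i-e_j$ for the edges $ij$. Put $\mathcal Z=\Phi\mathcal B$, so that

$$h_{\mathcal Z}(z)=\sum_{ij}|z_i-z_j|+n|\mathbf 1^\top z| .$$

We claim that $a\mathcal B\subseteq\mathcal Z$ if and only if $a\le\chi$. The vector $z_S=\mathbf 1_S-\frac{|S|}n\mathbf 1$ has $h_{\mathcal Z}(z_S)=\operatorname{cut}(S)$ and $\|z_S\|_1=2|S|(n-|S|)/n$, which proves necessity. For sufficiency, write

$$z=\frac{\mathbf 1^\top z}{n}\mathbf 1+\int_{\mathbb R}z_{S(\theta)}\,d\theta,\qquad S(\theta)=\{i:z_i>\theta\}.$$

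Then $\chi\|z\|_1\le\chi|\mathbf 1^\top z|+\int\operatorname{cut}(S(\theta))\,d\theta\le h_{\mathcal Z}(z)$, which proves the claim.

*Part 1.* Let $a$ and $b$ be the widths of $\mathcal W\subset\mathbb R^2$ in the two coordinates. A pair of Markov parameters $\pm ze_1^\top$ contributes the segment $[-a,a]z$, and a pair $\pm ze_2^\top$ contributes $[-b,b]z$. A shift register therefore realizes

$$\mathcal Y_{\mathrm m}(\mathcal W)=[-a-b,a+b]\times[-b,b]\times\frac a{2n}\mathcal Z .$$

Take $\mathcal Y=\mathcal B\subset\mathbb R^{n+2}$. Since $\mathcal Z\subseteq2n\mathcal B$, safety means $a+b\le1$. By the claim, the Hausdorff distance is then $1-\min\{b,a\chi/(2n)\}$.

The optimum has $b^*=\chi/(2n+\chi)$, a fraction with denominator at most $2n^2$. Every $\varepsilon$-optimal set has $|b-b^*|\le2n\varepsilon/\chi\le n^2\varepsilon$. For $\varepsilon=1/(10n^6)$, its width $b$ determines $b^*$, and hence $\chi$.

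*Part 2.* Take a 3-CNF formula with $n$ variables and $m$ clauses. Let $P$ be the product of the first $n$ primes. An integer $t\ge0$ encodes the assignment in which variable $i$ is true exactly when the $i$th prime divides $t$. Every assignment occurs for some $t<P$. Let $s_t$ count the violated clauses.

Each clause contributes a sequence whose period is a product of at most three of these primes. Cyclic shifts therefore give a realization of polynomial bit length with

$$M_0=0,\qquad M_{t+1}=\rho^t(s_t-1/2),\qquad\rho=1-1/P .$$

Put $\Sigma=\sum_t|M_t|\le mP$. The difference

$$\Sigma-C(I-A)^{-1}B=\sum_{t:\,s_t=0}\rho^t$$

is zero if the formula is unsatisfiable, and at least $1/4$ otherwise. For $\mathcal Y=[-1,1]$ we have $\delta^*=0$, and the length $\lambda$ of an $\varepsilon$-optimal interval satisfies $2-2\varepsilon\le\lambda\Sigma\le2$. With $\varepsilon=1/(20mP)$, this determines $\Sigma$ within $1/10$ and decides satisfiability.

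*Part 3.* Take $x(t)=(w(t-1),\dots,w(t-n))$, $y=(x-\Phi u,\,u,\,w)$ and $\mathcal Y=\mathcal B\times\mathcal B\times[-2n,2n]$. Here $\Lambda$ is polynomial in $n$. An interval $\mathcal W\subseteq[-2n,2n]$ containing the origin admits a safe strictly causal controller exactly when $\mathcal W^n\subseteq\mathcal B\oplus\mathcal Z$. The right-hand side is symmetric and convex, so $\mathcal W$ may be centered. By the claim, the largest length is $2(1+\chi)$, and inverse-polynomial accuracy determines $\chi$. ∎

The same reductions exclude bounded-error randomized algorithms unless NP ⊆ BPP.

## VIII. Example

The following example can be solved in closed form. It shows that a method returning polytopes cannot achieve $\varepsilon=0$ in Theorem 2. Take

$$A=\frac\rho5\begin{bmatrix}3&-4\\4&3\end{bmatrix},\quad B=I,\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad D=0,\quad\mathcal Y=[-1,1],$$

with rational $\rho\in(0,1)$. Put $g_t=(CA^t)^\top$, let $g_t^\perp$ be its rotation by a right angle, and define

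$$\mathcal K=\bigoplus_{t\ge0}\big[-\tfrac12,\tfrac12\big]g_t^\perp .$$

For a safe set $\mathcal W$, the mixed area of $\mathcal W$ and $\mathcal K$ is

$$\tfrac12\sum_{t\ge0}\big(h_{\mathcal W}(g_t)+h_{\mathcal W}(-g_t)\big)\le1 .$$

Minkowski's inequality [9] bounds $\operatorname{vol}\mathcal W\cdot\operatorname{vol}\mathcal K$ by the square of the mixed area. For sets with interior, equality holds exactly when they are homothetic. Hence $\operatorname{vol}\mathcal W\le1/\operatorname{vol}\mathcal K$.

The symmetric set $\mathcal K/\operatorname{vol}\mathcal K$ is safe and attains this bound, and every maximizer is a translate of it. The rotation angle of $A$ is an irrational multiple of $\pi$, so the maximizer has infinitely many edges. Their normals are $\pm g_t$, which are exactly the directions collected by (6) as $N$ grows.

## IX. Conclusions

For a fixed number of outputs, and under the stated rank and interiority conditions, the reverse computation problem can be solved globally over all convex disturbance sets by linear programming. The time is polynomial in the data length, the half-life and the number of accurate digits. Prescribing the normals makes the problem NP-hard. For many outputs, volume objectives admit randomized approximation schemes, which extend to joint design with a separable controller.

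The volume algorithms rely on general-purpose sampling, and their polynomial bounds have high degree. We have not tested them numerically. Efficient implementations, output feedback and parametric uncertainty remain open.

## References

[1] S. K. Mulagaleti, A. Bemporad, and M. Zanon, "Computation of input disturbance sets for constrained output reachability," arXiv:2111.03009, 2021.

[2] S. K. Mulagaleti, A. Bemporad, and M. Zanon, "Computation of safe disturbance sets using implicit RPI sets," arXiv:2309.06079, 2023.

[3] I. Kolmanovsky and E. G. Gilbert, "Theory and computation of disturbance invariant sets for discrete-time linear systems," *Math. Probl. Eng.*, vol. 4, 1998.

[4] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[5] S. V. Raković, E. C. Kerrigan, K. I. Kouramas, and D. Q. Mayne, "Invariant approximations of the minimal robust positively invariant set," *IEEE Trans. Autom. Control*, vol. 50, 2005.

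[6] M. Schulze Darup, R. M. Schaich, and M. Cannon, "How scaling of the disturbance set affects robust positively invariant sets for linear systems," arXiv:1606.01005, 2016.

[7] X. Zhang, M. Kamgarpour, A. Georghiou, P. Goulart, and J. Lygeros, "Robust optimal control with adjustable uncertainty sets," *Automatica*, vol. 75, 2017.

[8] S. V. Raković, B. Kouvaritakis, M. Cannon, C. Panos, and R. Findeisen, "Parameterized tube model predictive control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[9] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[12] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, vol. 38, 1991.

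[13] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[14] A. Doucet, S. J. Godsill, and C. P. Robert, "Marginal maximum a posteriori estimation using Markov chain Monte Carlo," *Stat. Comput.*, vol. 12, 2002.

[15] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, vol. 31, 2006.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979, problem LO4.

[17] P. Bonsma, H. Broersma, V. Patel, and A. Pyatkin, "The complexity of finding uniform sparsest cuts in various graph classes," *J. Discrete Algorithms*, vol. 14, 2012.

[18] A. Kulmburg and M. Althoff, "On the co-NP-completeness of the zonotope containment problem," *Eur. J. Control*, vol. 62, 2021.

[19] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

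[20] V. D. Blondel and N. Portier, "The presence of a zero in an integer linear recurrent sequence is NP-hard to decide," *Linear Algebra Appl.*, vol. 351–352, 2002.
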